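# What additivity is worth without an exclusion restriction: minimax rates for the additive normal sample selection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-random sample selection, the outcome equation is usually separated from the selection bias by an exclusion restriction. We determine how far additive structure can take its place when the copula parameter has its own additive predictor. We consider probit selection, a normal outcome and the normal copula. The components have Hölder smoothness $s\ge2$, the outcome equation has at least one covariate, and the selection equation has at least two, each with an effect of size $\tau$. For every such allocation of covariates we find the minimax rate for the outcome predictor, uniformly in $\tau$ and the sample size. The information in the least favourable direction at independence has exact order $\tau^{2k}$, where $k\in\{1,2,3,4\}$ is read off the allocation. With two selection covariates, $k=4$ if nothing is excluded, $k=3$ if one is excluded from the outcome equation only, and $k=1$ if it is also excluded from the association parameter. The proofs rest on sign properties of the Schwarzian derivative of the inverse Mills ratio. The lower bound on the risk also holds in a non-normal model that meets the regularity conditions of Wojtyś and Marra (2015).

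**Key Words:** additive model, copula, exclusion restriction, minimax lower bound, non-random sample selection, Schwarzian derivative, weak identification.

## 1 Introduction

When an outcome is recorded only for units that select themselves into the sample, its observed regression is the sum of the regression of interest and a selection term. Heckman (1979) computed this term under normality, and Smith (2003) studied the model with other copulae. The two parts are hard to separate when they involve the same covariates. Applied work therefore relies on a covariate that affects selection only (Puhani, 2000).

Wojtyś and Marra (2015) made both equations additive and nonparametric. For penalized splines of degree $p$ they state a mean squared error of order $n^{-(2p+2)/(2p+3)}$, the rate of Stone (1985) for smoothness $s=p+1$. Their assumptions contain no exclusion restriction, and their discussion asserts that the theory persists when the association parameter depends on covariates through a transformed predictor. Bastos, Barreto-Souza and Genton (2020) study a parametric model of this kind, assuming positive definite information.

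Several lines of work bear on what can be achieved in this setting. Escanciano, Jacho-Chávez and Lewbel (2016) and Kim and Lee (2025) identify linear outcome indices through nonlinearity of the selection probability. Chernozhukov, Fernández-Val and Luo (2018) distinguish exclusion from the outcome and exclusion from the dependence parameter, and use both for identification. Lee and Chesher (1986) and Rotnitzky et al. (2000) analyse the singular information that can occur at independence.

The closest work is Song (2026). For linear equations and constant correlation, it obtains the minimax squared risk $n^{-2/3}$ for the outcome slopes, together with an upper bound depending on the size $\tau$ of the selection slopes. Its key inequality is that the selection term lies at distance at least $c\tau^2$ from the affine functions. It leaves open the sharp rates along drifting sequences.

The aim of this paper is to find the exact dependence on $\tau$ in the additive model with a varying association parameter. Curvature of the selection term is no longer enough here, because a change in the association predictor can cancel it. For the normal model, with $s\ge2$, at least two selection covariates and at least one outcome covariate, we prove that the minimax integrated squared error has order

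$$
r_n(\tau)=\min\Big\{(n\tau_*^2)^{-\frac{2s}{2s+1}},\ n^{-\frac{2s}{6s+1}}\Big\}+\min\Big\{\frac1{n\tau^{2k}},\ n^{-\frac13}\Big\}. \tag{1}
$$

Here $k$ is given in Table 1. We set $\tau_*=\tau$ if the outcome and association predictors share a covariate, and $\tau_*=1$ otherwise.

For fixed $\tau$, additivity alone therefore makes Stone's rate attainable, and that rate cannot be improved. However, the information supplied by additivity can be as small as $\tau^8$, against $\tau^2$ for an exclusion restriction. To our knowledge, the orders $k=3,4$, the classification in Table 1 and the two-sided bound (1) are new.

Section 2 recalls the classical model and Section 3 defines the additive one. Section 4 outlines the estimator. Section 5 contains the theorems and their proofs, Section 6 gives examples, and Section 7 discusses limitations. The lemmas are proved in the appendices.

## 2 Classical sample selection model

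Let

$$
Y_1^*=\eta_1+\varepsilon_1,\qquad Y_2^*=\eta_2+\sigma\varepsilon_2,\qquad Y_1=\mathbb 1(Y_1^*>0),\qquad Y_2=Y_2^*Y_1, \tag{2}
$$

where $(\varepsilon_1,\varepsilon_2)$ is standard bivariate normal with correlation $\theta$. Write $\xi=\phi/\Phi$ for the inverse Mills ratio. Given $Y_1=1$, the cumulant generating function of $Y_2$ is

$$
z\mapsto \eta_2z+\sigma^2z^2/2+\log\Phi(\eta_1+\sigma\theta z)-\log\Phi(\eta_1). \tag{3}
$$

The selected outcome thus has mean $\eta_2+\sigma\theta\xi(\eta_1)$ and third cumulant $(\sigma\theta)^3\xi''(\eta_1)$. The mean is linear in $\theta$ but confounded with $\eta_2$. The third cumulant is free of $\eta_2$ but cubic in $\theta$. These two sources of information account for the two entries of each minimum in (1).

## 3 Additive sample selection model with varying association

### 3.1 Random component

We observe $n$ independent copies of $(X,Y_1,Y_2)$, with $X\in[0,1]^D$. Given $X=x$, model (2) holds with predictors $\eta_1(x)$, $\eta_2(x)$ and

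$$\theta(x)=\tanh\eta_3(x).$$

The scale $\sigma$ is an unknown constant. We call this the *normal model*.

For the lower bound we also consider the *FGM model*. Its selection equation and its link for $\theta$ are the same. The outcome $Y_2^*$ has density proportional to $e^{\eta_2y}$ on $[0,1]$, and the copula is $C_\theta(u,v)=uv\{1+\theta(1-u)(1-v)\}$.

This copula has bounded derivatives, and $P(Y_1=1\mid Y_2^*,X)\ge\Phi(\eta_1)^2$. For bounded $\eta_1$, the FGM model therefore satisfies conditions A1 and A2 of Wojtyś and Marra (2015). Their other conditions concern only the support of the design and the tuning of the splines.

### 3.2 Systematic component

Let $J_i\subset\{1,\dots,D\}$ index the covariates of $\eta_i$. We assume $d=|J_1|\ge2$ and $J_2\neq\emptyset$. The case $J_3=\emptyset$ is that of constant association.

Norms $\|\cdot\|_p$ and inner products refer to Lebesgue measure, and $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal A_i$ be the closed subspace of $L_2$ consisting of the functions $v_0+\sum_{j\in J_i}v_j(x_j)$. Components are centred unless stated otherwise.

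Call $j\in J_1$ *excluded* if it belongs to neither $J_2$ nor $J_3$, and *half-excluded* if it belongs to exactly one of them.

**Table 1.** The order $k$.

| Selection covariates | $d=2$ | $d\ge3$ |
|---|---|---|
| at least one excluded | 1 | 1 |
| none excluded, at least two half-excluded | 2 | 2 |
| none excluded, exactly one half-excluded | 3 | 2 |
| none excluded or half-excluded | 4 | 3 |

## 4 Some estimation details

The estimator serves to show that the lower bound is attained. Write $\mu=\eta_2$ and $\beta=\sigma\eta_3$, and split the sample into three equal parts.

The first part gives a pilot fit, with fitted inverse Mills ratio $\tilde\xi$, and two pseudo-responses obtained by the usual one-step correction. Their regression functions are $\mu+\beta\tilde\xi$ and $\beta^3$, up to errors of order $n^{-1/2}$.

The second part is used to fit the first of these regressions. This determines $\beta$ up to a space of dimension at most $D+1$. If $\tau^k\ge n^{-1/3}$, the remaining coordinates are taken from the same fit. Otherwise they are recovered from $\beta^3$, using the third part. When $\tau_*$ is very small, all of $\beta$ is recovered from $\beta^3$.

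## 5 Asymptotic theory

Fix $s\ge2$ and $L\ge4$, and let $0<\tau\le1$. With $\ell=\lceil s\rceil-1$, the Hölder norm $\|v\|_{C^s}$ is the maximum of $\|v\|_\infty,\dots,\|v^{(\ell)}\|_\infty$ and the $(s-\ell)$-Hölder constant of $v^{(\ell)}$. The class $\Theta(\tau)$ is defined by the following assumptions.

**B1.** The density $f$ of $X$ satisfies $1/L\le f\le L$. It is otherwise unknown.

**B2.** $\eta_2\in\mathcal A_2$ and $\eta_3\in\mathcal A_3$. Their intercepts and the $C^s$ norms of their components are bounded by $L$, and $1/L\le\sigma\le L$.

**B3.** $\eta_1=a_0+\tau\sum_{j\in J_1}g_j(x_j)$, where $|a_0|\le L$, $\int g_j=0$, $\|g_j\|\ge1$ and $\|g_j\|_{C^s}\le L$.

Positive constants $c,C,\tau_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $D,s,L$.

**Theorem 1.** *Under B3,*

$$
\inf\big\{\|\mu+\beta\,\xi(\eta_1)\|:\ \mu\in\mathcal A_2,\ \beta\in\mathcal A_3,\ \|\mu\|+\|\beta\|=1\big\}\asymp\tau^k .
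$$

In the normal model at $\eta_3=0$, the score for $(\eta_2,\eta_3)$ in the direction $(\mu,\beta/\sigma)$ is $Y_1\varepsilon_2\{\mu+\beta\xi(\eta_1)\}/\sigma$. The least information in a unit direction therefore has order $\tau^{2k}$.

**Theorem 2.** *In the normal model under B1–B3, for all $n\ge1$ and $0<\tau\le1$,*

$$
\inf_{\hat\eta_2}\ \sup_{\Theta(\tau)}\ \mathbb E\|\hat\eta_2-\eta_2\|^2\asymp r_n(\tau).
$$

*The lower bound holds even if $f=1$, $\sigma=1$ and $\eta_1$ is any known function satisfying B3. The same lower bound holds in the FGM model.*

The proofs use six lemmas. The first three describe the selection term, and the last three supply the estimators.

**The selection term**

Put $\gamma=\xi'/\xi$ and $h=\xi''/\xi'$. The Schwarzian derivative of $\xi$ is $S=h'-h^2/2$.

**Lemma 1.** *On the real line, $\xi'$, $h$, $h'$, $S$ and $S'$ are negative, while $\xi''$, $h-\gamma$, $h-2\gamma$ and $(h-2\gamma)'$ are positive.*

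**Lemma 2.** *Let $\mu$ and $\beta$ be smooth additive functions of $u=(u_j)_{j\in J_1}$ on a box, depending only on the coordinates in $J_2$ and $J_3$, respectively. Put $t=a_0+\sum u_j$ and $m=\mu+\beta\xi(t)$. Then $\beta=\mathcal Dm$ for a linear differential operator $\mathcal D$ of order $k$. Its coefficients are smooth functions of $t$ determined by $J_1,J_2,J_3$.*

For example, when $k=4$ and $J_1=\{1,2\}$,

$$
\beta=\frac1{S'}\,(\partial_1\partial_2-h')\,\frac{\partial_1\partial_2m}{\xi'} .
$$

**Lemma 3.** *Let $\Lambda(t)=\xi(t)$ or $\Lambda(t)=2\Phi(-t)$. Under B3 with $\tau\le\tau_0$, there are $\mu_*\in\mathcal A_2$ and $\beta_*\in\mathcal A_3$ such that*

$$\|\mu_*\|\ge c,\qquad \|\mu_*+\beta_*\Lambda(\eta_1)\|_\infty\le C\tau^k.$$

*Their intercepts and the $C^s$ norms of their components are bounded by $C$.*

**The estimators**

Lemmas 4–6 concern the normal model under B1–B3, with $\mu=\eta_2$ and $\beta=\sigma\eta_3$. For the upper bound we let $n$ denote the size of each subsample, which changes only constants. Put $\epsilon=n^{-s/(2s+1)}$.

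**Lemma 4.** *The first subsample yields a fit $(\tilde\eta_1,\tilde\mu,\tilde\beta,\tilde\sigma)$ satisfying B2–B3, and functions $Z,V$ of a new observation, with the following property. Put $\tilde\xi=\xi(\tilde\eta_1)$, $m=\mu+\beta\tilde\xi$ and $\tilde m=\tilde\mu+\tilde\beta\tilde\xi$. With probability at least $1-C/n$,*

$$
\|\tilde m-m\|\le C\epsilon,\qquad \|\tilde\mu-\mu\|+\|\tilde\beta-\beta\|\le Cn^{-2/15},
$$

$$
\|\mathbb E(Z\mid X=\cdot)-m\|+\|\mathbb E(V\mid X=\cdot)-\beta^3\|\le Cn^{-1/2},\qquad \mathbb E(Z^4+V^4\mid X)\le C.
$$

The next two lemmas are conditional on a first subsample for which these bounds hold.

**Lemma 5.** *The second subsample yields a function $\hat m$ such that, for an event $\mathcal E$ of probability at least $1-C/n$ and every $\psi\in L_2$,*

$$\mathbb E\big[\mathbb 1_{\mathcal E}\langle\psi,\hat m-m\rangle^4\big]\le C\|\psi\|^4/n^2 .$$

**Lemma 6.** *Let $\mathcal B$ be a finite set of functions bounded by $C$, chosen independently of the third subsample. That subsample yields $\hat\beta\in\mathcal B$ such that, for every $v_*\in\mathcal B$ and $t\ge C(\|v_*-\beta\|_4+n^{-1/6})$,*

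$$
P(\|\hat\beta-v_*\|_4\ge t)\le C\sum_{v\in\mathcal B:\ \|v-v_*\|_4\ge t}\exp(-cn\|v-v_*\|_4^6).
$$

We also use the classical entropy bound: a bounded subset of $C^s[0,1]$ has a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/s})$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**Proof of Theorem 1.** The upper bound follows from Lemma 3 if $\tau\le\tau_0$ and is trivial otherwise. For the lower bound put $m=\mu+\beta\xi(\eta_1)$. Since $\|\mu\|\le\|m\|+C\|\beta\|$, it suffices to show that $\|\beta\|\le C\tau^{-k}\|m\|$.

*Step 1: smooth averages of $\beta$.* Each $g_j$ has a zero and reaches $1$ in absolute value, so $|g_j'|\ge1$ somewhere. Hence $|g_j'|\ge1/2$ on an interval $I_j$ of length $1/(2L)$, where $y_j=g_j(x_j)$ is a coordinate.

Let $\nu_j$ be a probability measure on $I_j$ under which the density of $y_j$ is a translate of a fixed smooth bump, supported in the interior of $g_j(I_j)$. For $j\notin J_1$ let $\nu_j$ be Lebesgue measure. All $\nu_j$ have densities bounded by $C$. Let $\nu$ be their product, and let $\nu_{-j}$ be the product without $\nu_j$.

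For smooth $F$ on $[-L,L]^d$ we claim that

$$
\Big|\int\beta F(y)\,d\nu\Big|\le C\tau^{-k}\|F\|_{C^4}\|m\|. \tag{4}
$$

By density in $L_2$, we may assume that the components of $\mu$ and $\beta$ are smooth functions of $y_j$ on $I_j$. Fix the covariates outside $J_1$ and apply Lemma 2 with $u_j=\tau y_j$. Integration by parts moves $\mathcal D$ onto the product of $F$ and the bumps. Each derivative in $u$ costs a factor $\tau^{-1}$, and there are at most $k$ of them. Since $|g_j'|\le L$, returning to $x$ and integrating over the remaining covariates gives (4).

*Step 2: from averages to the norm.* Write $\beta=\beta_0+\sum\beta_j$, now with $\int\beta_j\,d\nu_j=0$. Taking $F=1$ in (4) bounds $\beta_0$.

Fix $j\in J_3$, choose $l\in J_1\setminus\{j\}$, and put $\chi=y_l-\int y_l\,d\nu_l$. Define

$$w(x_j)=\int\xi(\eta_1)\chi\,d\nu_{-j}.$$

This is an average of covariances between $y_l$ and functions of $y_l$ with derivative in $[-C\tau,-c\tau]$. Thus $-w(x_j)\asymp\tau$ for every $x_j\in[0,1]$.

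The function $\mu+\xi(a_0)\beta$ is additive, so its integral against $\chi\,d\nu_{-j}$ is a constant $A$. Therefore

$$
\int m\chi\,d\nu_{-j}=A+\beta_j(x_j)w(x_j)+\int(\beta-\beta_j)\{\xi(\eta_1)-\xi(a_0)\}\chi\,d\nu_{-j}.
$$

The left side has $L_2$ norm at most $C\|m\|$. For fixed $x_j$, the function $\{\xi(\eta_1)-\xi(a_0)\}\chi$ has $C^4$ norm at most $C\tau$ in the other $y$ coordinates. Since $\beta-\beta_j=\int\beta\,d\nu_j$, inequality (4) bounds the last term by $C\tau^{1-k}\|m\|$. Hence

$$\|\beta_j+A/w\|\le C\tau^{-k}\|m\|.$$

Now integrate $\beta_j+A/w$ against $\nu_j$. As $w$ has constant sign, this gives $|A|/\tau\le C\tau^{-k}\|m\|$. The required bound on $\|\beta_j\|$ follows. $\square$

**Proof of Theorem 2: lower bound.** Take $f=1$ and $\sigma=1$, and fix $\eta_1$. At a point where $(\eta_1,\eta_2,\eta_3)=(a,\mu,\beta)$, the probability of $Y_1=0$ is free of $(\mu,\beta)$. On $\{Y_1=1\}$ the sub-density of $Y_2$ in the normal model is

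$$q_{\mu,\beta}(y)=\phi(y-\mu)\,\Phi\{a\cosh\beta+(y-\mu)\sinh\beta\}.$$

In the FGM model, with outcome density $f_\mu$ and distribution function $F_\mu$, it is

$$q_{\mu,\beta}(y)=f_\mu(y)\,\Phi(a)\big[1+\Phi(-a)\{2F_\mu(y)-1\}\tanh\beta\big].$$

At $(\mu,\beta)=(0,0)$ we have $\partial_\beta q=\Lambda(a)\partial_\mu q$, where $\Lambda(a)=\xi(a)$ in the first model and $\Lambda(a)=2\Phi(-a)$ in the second.

For bounded parameters, the derivatives of $\sqrt q$ in $(\mu,\beta)$ up to order three have a square integrable envelope. In the normal model this holds because the derivatives of $\log\Phi$ grow at most polynomially. We compare opposite parameter values, a device familiar from singular likelihood theory (Rotnitzky et al., 2000). The even Taylor terms cancel, so

$$
\int\big(\sqrt{q_{\mu,\beta}}-\sqrt{q_{-\mu,-\beta}}\big)^2dy\le C\big[\{\mu+\beta\Lambda(a)\}^2+\mu^6+\beta^6\big]. \tag{5}
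$$

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If the laws of one observation are indexed by $\omega\in\{-1,1\}^K$, and neighbours have squared Hellinger distance at most $1/n$, then every estimator of $\omega$ has maximal expected Hamming error at least $cK$.

*First term of (1).* Let

$$K=\big\lceil\max\{(n\tau_*^2)^{1/(2s+1)},\,n^{1/(6s+1)}\}\big\rceil,\qquad t=cK^{-s}.$$

For a nonzero smooth bump $\chi$ supported in $(0,1)$, put $v_\omega=t\sum_{i=0}^{K-1}\omega_i\chi(Kx_j-i)$. If $J_2\cap J_3\ne\emptyset$, choose $j$ in this set and take $(\eta_2,\eta_3)=(-\Lambda(a_0)v_\omega,v_\omega)$. Otherwise choose $j\in J_2$ and take $(v_\omega,0)$.

For small $c$, assumption B2 holds. By (5), neighbours have squared Hellinger distance at most $C(\tau_*^2t^2+t^6)/K\le1/n$. Estimate $\omega_i$ by the sign that best fits $\hat\eta_2$ on the $i$th slab. Each wrong sign costs at least $ct^2/K$ in squared error. The risk is therefore at least $ct^2$, which has the order of the first term.

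*Second term of (1).* If $\tau>\tau_0$, this term is at most $C/n$ and is dominated by the first. Otherwise take the two hypotheses $(\eta_2,\eta_3)=\pm t(\mu_*,\beta_*)$ from Lemma 3, with

$$t=c\min\{n^{-1/2}\tau^{-k},\,n^{-1/6}\}.$$

By (5), their squared Hellinger distance is at most $C(t^2\tau^{2k}+t^6)\le1/n$. Their outcome predictors are at least $ct$ apart, so the risk is at least $ct^2$. $\square$

**Proof of Theorem 2: upper bound.** Given an estimator $\hat\beta$, let $\hat\eta_2$ be $\tilde m-\hat\beta\tilde\xi$, truncated at $\pm(D+1)L$. The exceptional events of Lemmas 4 and 5 contribute at most $C/n$ to the risk, and expectations below are restricted to their complement. There,

$$\|\hat\eta_2-\mu\|\le C\epsilon+C\|\hat\beta-\beta\|.$$

Since $\epsilon^2\le r_n(\tau)$, it suffices to estimate $\beta$ at the rate $r_n(\tau)$. Put $\delta=(n\tau_*^2)^{-s/(2s+1)}$.

*Step 1: two extreme cases.* If $\tau>\tau_0$, Theorem 1 applied to $\tilde\eta_1$ gives $\|\tilde\beta-\beta\|\le C\epsilon$, and we take $\hat\beta=\tilde\beta$.

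If $\delta\ge\delta_0:=n^{-s/(6s+1)}$, apply Lemma 6 to a $\delta_0$-net of the possible functions $\beta$. The logarithm of its size is at most $C\delta_0^{-1/s}=Cn\delta_0^6$. Hence $\mathbb E\|\hat\beta-\beta\|^2\le C\delta_0^2\le Cr_n(\tau)$.

From now on $\tau\le\tau_0$ and $\delta<\delta_0$.

*Step 2: all but finitely many coordinates.* Let $\tilde a_0$ and $\tilde g_j$ describe $\tilde\eta_1$ as in B3, with $\tilde g_j=0$ for $j\notin J_1$. Let $Q$ be the orthogonal projection onto

$$N=\operatorname{span}\{1,\ \tilde g_j:\ j\in J_3\}.$$

Let $P_j$ project $L_2[0,1]$ onto the orthogonal complement of $\{1,\tilde g_j\}$. By B3, these projections have norm at most $C$ on $L_4$ and $L_\infty$. For $j\in J_3$ choose $l\in J_1\setminus\{j\}$ and define

$$
w_j=\begin{cases}\tilde g_l(x_l)\big/\{\tau\xi'(\tilde a_0)\|\tilde g_l\|^2\},&j\in J_2,\\[2pt] 1/\xi(\tilde a_0),&j\notin J_2,\end{cases}
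\qquad \mathcal G_jv=\int vw_j\,dx_{-j},\qquad \mathcal G=\sum_{j\in J_3}P_j\mathcal G_j .
$$

Then $|w_j|\le C/\tau_*$. Each $\mathcal G_j$ maps $\mathcal A_2$ to constants, so $\mathcal Gm=\mathcal G(\beta\tilde\xi)$.

Let $v\in\mathcal A_3$, and expand $\tilde\xi=\xi(\tilde a_0)+\tau\xi'(\tilde a_0)\sum\tilde g_i+O(\tau^2)$. If $j\in J_2$, the first two terms contribute

$$\text{constant}+v_j+\tilde g_j\langle v,\tilde g_l\rangle/\|\tilde g_l\|^2$$

to $\mathcal G_j(v\tilde\xi)$. If $j\notin J_2$, the first term contributes a constant plus $v_j$. In both cases the remainder has $L_p$ norm at most $C\tau\|v\|_p$, for $p=4,\infty$.

Since $v=Qv+\sum P_jv_j$, the operator $\mathcal Fv=Qv+\mathcal G(v\tilde\xi)$ is within $C\tau$ of the identity on $\mathcal A_3\cap L_p$. For small $\tau_0$ its inverse has norm at most $2$, and

$$
\beta=\mathcal F^{-1}Q\beta+\mathcal F^{-1}\mathcal Gm. \tag{6}
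$$

Up to a constant, $\mathcal G_jm$ has $C^s$ norm at most $C$. This is immediate for $j\notin J_2$. For $j\in J_2$ it equals a constant plus $\mathcal G_j[\beta\{\tilde\xi-\xi(\tilde a_0)\}]$, and the factor in braces has $C^s$ norm at most $C\tau$ in $x_j$.

Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree $\lceil s\rceil-1$ on $K=\lceil(n\tau_*^2)^{1/(2s+1)}\rceil$ equal cells, without continuity constraints. Put $\hat u=\sum_jP_j\Pi\mathcal G_j\hat m$.

We have $\|(I-\Pi)\mathcal G_jm\|_\infty\le CK^{-s}$. The value of $\Pi\mathcal G_j(\hat m-m)$ at any point is $\langle\psi,\hat m-m\rangle$ for some $\psi$ with $\|\psi\|^2\le CK/\tau_*^2$. Lemma 5 now gives

$$
\mathbb E\|\hat u-\mathcal Gm\|_4^4\le C\{K^{-4s}+K^2/(n\tau_*^2)^2\}\le C\delta^4. \tag{7}
$$

*Step 3: the remaining coordinates when $\tau^k\ge n^{-1/3}$.* For $v\in\mathcal A_3$, let $Tv$ be the component of $v\tilde\xi$ orthogonal to $\mathcal A_2$. Theorem 1 gives $\|Tv\|\ge c\tau^k\|v\|$.

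For $e$ in an orthonormal basis of $N$, put $\psi_e=T(T^*T)^{-1}e$. Then $\|\psi_e\|\le C\tau^{-k}$ and $\langle\psi_e,m\rangle=\langle\psi_e,T\beta\rangle=\langle e,\beta\rangle$. Take

$$\hat\beta=\mathcal F^{-1}\Big(\sum_e\langle\psi_e,\hat m\rangle e+\hat u\Big).$$

By (6), (7) and Lemma 5, $\mathbb E\|\hat\beta-\beta\|^2\le C\{\delta^2+(n\tau^{2k})^{-1}\}$.

*Step 4: the remaining coordinates when $\tau^k<n^{-1/3}$.* Both summands in (6) are bounded in the supremum norm by a constant $B$. Let $v_0$ be $\mathcal F^{-1}\hat u$ truncated at $\pm B$. Let $\mathcal B_0$ be a maximal $n^{-1/6}$-separated subset, in $L_4$, of $\{e\in\mathcal F^{-1}N:\|e\|_\infty\le B\}$. Apply Lemma 6 to $\mathcal B=v_0+\mathcal B_0$.

By (6), some $v_*\in\mathcal B$ satisfies

$$\|v_*-\beta\|_4\le n^{-1/6}+2\|\hat u-\mathcal Gm\|_4.$$

By comparison of volumes, at most $(1+2tn^{1/6})^{D+1}$ points of $\mathcal B$ lie within distance $t$ of $v_*$. Summing over dyadic shells bounds the probability in Lemma 6 by $Ce^{-cnt^6}$. Together with (7), this gives $\mathbb E\|\hat\beta-\beta\|^2\le C(\delta^2+n^{-1/3})$. $\square$

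**Remark.** For $k\le3$, the function $\mu_*$ constructed in Lemma 3 is constant up to $O(\tau)$, so the corresponding hypotheses differ mainly in the level of $\eta_2$. For $k=4$ and $J_1=\{1,2\}$, it is a multiple of $1+g_1-g_2$ up to $O(\tau)$. In that case the whole lower bound also holds for the centred predictor $\eta_2-\int\eta_2$, so it affects the shapes of the fitted curves.

## 6 Examples

### 6.1 Cubic spline smoothness

Take the normal model with $s=4$ and two covariates that enter all three predictors. Theorem 2 gives five regimes.

| Strength of selection | Minimax risk |
|---|---|
| $n^{-1/56}\le\tau\le1$ | $(n\tau^2)^{-8/9}$ |
| $n^{-1/12}\le\tau\le n^{-1/56}$ | $(n\tau^8)^{-1}$ |
| $n^{-5/16}\le\tau\le n^{-1/12}$ | $n^{-1/3}$ |
| $n^{-8/25}\le\tau\le n^{-5/16}$ | $(n\tau^2)^{-8/9}$ |
| $\tau\le n^{-8/25}$ | $n^{-8/25}$ |

At the slowly decreasing strength $\tau=n^{-1/12}$, the risk already has order $n^{-1/3}$. Removing one covariate from the outcome equation improves it to $n^{-1/2}$. Removing that covariate from the association predictor as well improves it to $n^{-20/27}$.

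### 6.2 Comparison with a logistic selection term

Nonlinearity of the selection term does not suffice for Theorem 1. Consider $\Lambda(t)=1/(1+e^t)$, which arises, up to a factor, from the FGM copula with logit selection. Its Schwarzian derivative is constant, and

$$(e^{-u_1}+e^{a_0+u_2})\,\Lambda(a_0+u_1+u_2)=e^{-u_1}.$$

Suppose $J_1=J_3=\{1,2\}$ and $1\in J_2$. With $\Lambda$ in place of $\xi$, the infimum in Theorem 1 is then zero for every $\tau$. This is so even if $x_2$ is absent from the outcome equation.

## 7 Discussion

For the normal model under B1–B3, we have determined how much additivity and partial exclusion restrictions contribute to estimating the outcome equation. Some points delimit the result.

- Wojtyś and Marra (2015) consider a fixed model and measure pointwise error relative to the best spline approximation. We measure integrated error relative to the true predictor. In this sense, the FGM model shows that their conditions cannot give their rate uniformly over selection equations, for any estimator.
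- Our estimator uses $\tau$, $s$ and $L$, and it searches over large finite sets. We do not claim that it is practical, or that penalized likelihood attains (1).
- The upper bound is proved only for the normal model with constant scale. Assumption B3 also requires all selection effects to have the same order.

Unequal selection effects and a covariate-dependent scale are natural next cases. The latter changes the operator in Theorem 1 and may lead to other orders.

## Appendix A. Algorithmic details

Lemmas 4 and 6 use the selection rule of Birgé (2006), with tests based on majority votes over blocks.

Let $\mathcal B$ be a finite set with a pseudometric $\varrho\le C$, and let $p\in\{2,6\}$. Let $U(v,v')=-U(v',v)$ be statistics of one observation. Suppose that some $v_*\in\mathcal B$ and $t_0>0$ satisfy

$$
\mathbb EU(v_*,v)>0,\qquad \{\mathbb EU(v_*,v)\}^2\ge c_0\,\varrho(v_*,v)^p\operatorname{Var}U(v_*,v) \tag{8}
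$$

whenever $\varrho(v_*,v)\ge t_0$. We construct $\hat v$, not depending on $v_*$ or $t_0$, such that for $t\ge t_0$,

$$
P\{\varrho(\hat v,v_*)\ge t\}\le C\sum_{v:\ \varrho(v,v_*)\ge t}\exp\{-cn\varrho(v,v_*)^p\}. \tag{9}
$$

For a pair at distance $\varrho>0$, divide the sample into blocks of size $\lceil4/(c_0\varrho^p)\rceil$. Say that $v'$ *challenges* $v$ unless more than half of the block sums of $U(v,v')$ are positive. In each pair, at least one element challenges the other.

Let $\hat v$ minimize the distance to its furthest challenger, taken as zero if there is none. If $\varrho(\hat v,v_*)\ge t$, then $v_*$ has a challenger at distance at least $t$.

For such a candidate $v$, condition (8) and Chebyshev's inequality make each block sum of $U(v_*,v)$ positive with probability at least $3/4$. With $n_b$ blocks, Hoeffding's inequality bounds the probability of a challenge by $e^{-n_b/8}\le Ce^{-cn\varrho^p}$. A union bound proves (9).

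## Appendix B. Proofs of Lemmas

**Proof of Lemma 1.** Put

$$R(t)=1/\xi(t)=\int_0^\infty e^{ty-y^2/2}\,dy,\qquad q=R''/R'.$$

Then $\xi'=-R'/R^2<0$, $\gamma=-R'/R$ and $h=q+2\gamma$.

The functions $-\gamma$ and $q$ are the means of the densities on $(0,\infty)$ proportional to $e^{ty-y^2/2}$ and $ye^{ty-y^2/2}$. Their derivatives are the corresponding variances. Hence $h-2\gamma=q$ and its derivative are positive, and so is $h-\gamma=\gamma'/\gamma$.

As $t\to-\infty$, we have $R^{(i)}(t)\sim i!\,|t|^{-i-1}$. Thus $\gamma$, $q$ and all their derivatives tend to zero, while $\xi'\to-1$.

From $\gamma'=\gamma(q+\gamma)$ we get $S=q'-q^2/2$. From $R'=tR+1$ we get $q'=2+tq-q^2$. Differentiation gives

$$
S'=q+(t-3q)q'=(t-q)S-\tfrac32qq',\qquad S''=(t-2q)S'+2S-3(q')^2 .
$$

Equivalently,

$$
(\phi R'S)'=-\tfrac32\phi R'qq',\qquad \{\phi (R')^2S'\}'=\phi (R')^2\{2S-3(q')^2\}.
$$

Both differentiated expressions vanish at $-\infty$. The first identity gives $S<0$, and the second then gives $S'<0$.

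Finally, $(h'/\xi')'=S'/\xi'>0$ and $h'/\xi'\to0$ at $-\infty$, so $h'<0$. Since $h\to0$ at $-\infty$, also $h<0$ and $\xi''=h\xi'>0$. $\square$

**Proof of Lemma 2.** Write $[i]$ for any linear differential expression in $m$ of order at most $i$ whose coefficients are fixed smooth functions of $t$. We have $\partial_jm=\mu_j'+\beta_j'\xi+\beta\xi'$. If $j$ is excluded, then $\beta=\partial_jm/\xi'$. If $j$ is half-excluded, then

$$
\beta_j'+\gamma_j\beta=[1], \tag{10}
$$

where $\gamma_j=0$ for $j\notin J_3$ and $\gamma_j=\gamma$ for $j\notin J_2$. In both cases $\gamma_j'=\gamma_j(h-\gamma_j)$. For $j\ne l$,

$$
\beta_j'+\beta_l'+h\beta=\partial_j\partial_lm/\xi'=[2]. \tag{11}
$$

First let $J_1=\{j,l\}$, with neither covariate excluded.

- If both are half-excluded, (10) and (11) give $(h-\gamma_j-\gamma_l)\beta=[2]$.
- If only $j$ is, they give $\beta_l'+(h-\gamma_j)\beta=[2]$. Applying $\partial_j$ and using (10) yields $(h-2\gamma_j)'\beta=[3]$.
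- If neither is, applying $\partial_j\partial_l$ to (11) gives $h'(\beta_j'+\beta_l')+h''\beta=[4]$. By (11), $S'\beta=(h''-hh')\beta=[4]$.

Now let $d\ge3$. Combining (11) for the three pairs in a triple gives $\beta_j'+h\beta/2=[2]$ for every $j$.

- If $j$ is half-excluded, (10) gives $(h-2\gamma_j)\beta=[2]$.
- If no covariate is, applying $\partial_l$ for $l\neq j$ gives $h\beta_l'+h'\beta=[3]$. Hence $S\beta=[3]$.

By Lemma 1, the coefficient of $\beta$ never vanishes in any of these cases. $\square$

For $d=2$, the equation $\mu+\beta\Lambda(u_1+u_2)=0$ is a functional equation of the rational Sutô type studied by Lundberg (1999). We claim no novelty for its exact solutions, which appear in Section 6.2 and in the last case of the next proof.

**Proof of Lemma 3.** Put $u_j=\tau g_j(x_j)$. Let $\gamma_0$ and $h_0$ be the values of $\Lambda'/\Lambda$ and $\Lambda''/\Lambda'$ at $a_0$. For $k\le3$, choose $\beta_*$ as follows.

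- If $k=1$, take $\beta_*=1$.
- If $k=2$, take $\beta_*=1-\gamma_0\sum_{j\in J_1\setminus J_2}u_j$. Here $J_1\setminus J_2\subset J_3$.
- If $k=3$ and $d\ge3$, take $\beta_*=1-\frac12h_0\sum u_j$.
- If $k=3$, $J_1=\{j,l\}$ and $j\in J_2\setminus J_3$, take $\beta_*=1-h_0u_l$.

Let $-\mu_*$ be the Taylor polynomial of degree $k-1$ at $u=0$ of $\beta_*\Lambda(a_0+\sum u_j)$. In each case it has no mixed terms and involves only covariates in $J_2$. The remainder is $O(\tau^k)$, and $\mu_*=-\Lambda(a_0)+O(\tau)$.

The remaining case with $k=3$ has $J_1=\{j,l\}$ and $j\in J_3\setminus J_2$. Apply the last construction to $1/\Lambda$, exchanging the roles of $\mu_*$ and $\beta_*$. Then $\mu_*=1+O(\tau)$.

Let $k=4$ and $J_1=\{1,2\}$, and write $S_\Lambda$ for the Schwarzian derivative of $\Lambda$. Direct differentiation shows that

$$A_2(t)=|\Lambda'(a_0+t)|^{-1/2},\qquad A_1(t)=\Lambda(a_0+t)A_2(t)$$

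solve $A''+\frac12S_\Lambda(a_0+t)A=0$. Let $B_1,B_2$ solve the constant-coefficient equation $B''+\frac12S_\Lambda(a_0)B=0$ with the same initial data at zero. Subtracting the equations gives

$$B_i(t)-A_i(t)=\tfrac1{12}S_\Lambda'(a_0)A_i(0)t^3+O(t^4).$$

Since $A_1(0)=\Lambda(a_0)A_2(0)$, the cubic terms cancel in $B_1(t)-\Lambda(a_0+t)B_2(t)$, which is therefore $O(t^4)$.

Let $z$ solve the constant-coefficient equation with $z(0)=1$ and $z'(0)=1/\tau$. Put

$$\mu_*=-B_1(u_1+u_2)\,z(u_1-u_2),\qquad \beta_*=B_2(u_1+u_2)\,z(u_1-u_2).$$

Their mixed derivatives equal $\pm(B_i''z-B_iz'')=0$, so both are additive. Moreover, $\mu_*+\beta_*\Lambda(\eta_1)=O(\tau^4)$ and $\mu_*=-A_1(0)(1+g_1-g_2)+O(\tau)$.

In all cases $\mu_*$ and $\beta_*$ are smooth functions of the $g_j$, with derivatives bounded uniformly in $\tau$. This gives the Hölder bounds. $\square$

**Proof of Lemma 4.** Write $a=\eta_1$, $\vartheta=(a,\mu,\beta,\sigma)$ and $W=(Y_1,Y_2,Y_2^2,Y_2^3)$. The vector $M(x)=\mathbb E(W\mid X=x)$ is a smooth function of $\vartheta(x)$, which ranges over a compact set. Every fixed conditional moment of $W$ is bounded.

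*The pilot.* Take an $\epsilon$-net, in the supremum norm, of the parameters satisfying B2–B3. The logarithm of its size is at most $Cn\epsilon^2$. Apply Appendix A to its moment functions $M_v$, with $\varrho(v,v')=\|M_v-M_{v'}\|$ and

$$U(v,v')=(M_v-M_{v'})^{\mathsf T}\{W-(M_v+M_{v'})/2\}.$$

Let $v_*$ be the net point nearest the truth, and let $t=\varrho(v_*,v)$. Then $\mathbb EU(v_*,v)\ge t^2/(2L)-Ct\epsilon$ and $\operatorname{Var}U(v_*,v)\le Ct^2$. Thus (8) holds with $p=2$ and $t_0=C\epsilon$. By (9), the selected fit satisfies $\|\tilde M-M\|\le C\epsilon$ with probability at least $1-C/n$. We work on this event.

*Cumulant coordinates.* These are standard for this model; see, for instance, Song (2026). Put $b=\sigma\theta$ and

$$\kappa=(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=\big(a,\ \mu+b\xi(a),\ \sigma^2+b^2\xi'(a),\ b^3\big).$$

By (3) and $\xi''>0$, we have $\kappa=\Gamma(M)$ for a smooth map $\Gamma$ on $(0,1)\times\mathbb R^3$. Also, $\vartheta$ is a smooth function of $(\kappa_0,\kappa_1,\kappa_2,b)$ on the open set where $b^2<\kappa_2-b^2\xi'(a)$.

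Hence $|\tilde\vartheta-\vartheta|\le C|\tilde M-M|^{1/3}$ pointwise. Since $\epsilon\le n^{-2/5}$,

$$\|\tilde\vartheta-\vartheta\|_6\le Cn^{-2/15}.$$

This gives the second bound of the lemma.

The same $L_6$ bound holds for each intercept and additive component of $\tilde\vartheta-\vartheta$. A univariate function $v$ with $\|v\|_{C^2}\le C$ is within $C\ell^2$ of an affine function on every interval of length $\ell\le1$. Therefore $\|v\|_\infty\le C(\ell^{-1/6}\|v\|_6+\ell^2)$. Taking $\ell=n^{-4/65}$ gives $\|\tilde\vartheta-\vartheta\|_\infty\le Cn^{-8/65}$, and so

$$
\|\tilde\vartheta-\vartheta\|_\infty\,\|\tilde M-M\|\le Cn^{-34/65}\le Cn^{-1/2}. \tag{12}
$$

*Pseudo-responses.* We have $\beta=\sigma\operatorname{artanh}(b/\sigma)=b+b^3F(a,\kappa_2,b)$ with $F$ smooth. Each of

$$H_1=\mu+\beta\xi(a),\qquad H_2=\xi(a),\qquad H_3=\beta^3$$

therefore has the form $G_0(a,\kappa_1)+b^3G_1(a,\kappa_2,b)$ with $G_0,G_1$ smooth. Its derivative in $\kappa_3=b^3$ is $G_1+\frac13b\,\partial_bG_1$, including at $b=0$. So $H_i$ is continuously differentiable in $\kappa$, and its gradient is smooth in $(\kappa_0,\kappa_1,\kappa_2,b)$.

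In particular $\|\tilde H_i-H_i\|\le C\epsilon$. As $\tilde m-m=\tilde H_1-H_1-\beta(\tilde H_2-H_2)$, the first bound of the lemma follows.

Since $b$ is monotone along segments in $\kappa$,

$$|H_i(\kappa)-H_i(\tilde\kappa)-\nabla H_i(\tilde\kappa)(\kappa-\tilde\kappa)|\le C|\kappa-\tilde\kappa|\,|\vartheta-\tilde\vartheta|.$$

Indeed, if $|\kappa-\tilde\kappa|$ is small, the segment stays in a compact subset of the domain. Otherwise both factors on the right are bounded below. Define

$$Z_i=H_i(\tilde\kappa)+\nabla H_i(\tilde\kappa)\,\Gamma'(\tilde M)(W-\tilde M),$$

with all functions evaluated at $X$. Then $|\mathbb E(Z_i\mid X)-H_i|\le C|\tilde M-M||\tilde\vartheta-\vartheta|$.

Take $V=Z_3$ and $Z=Z_1-\tilde\beta(Z_2-\tilde\xi)$. Their conditional fourth moments are bounded. Since

$$H_1-\tilde\beta(H_2-\tilde\xi)=m+(\beta-\tilde\beta)\{\xi(a)-\tilde\xi\},$$

inequality (12) gives the bounds on their biases. $\square$

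**Proof of Lemma 5.** Take orthonormal bases of the subspaces of $\mathcal A_2$ and $\mathcal A_3$ whose components are piecewise linear, possibly discontinuous, on $K=\lceil n^{1/4}\rceil$ equal cells. Multiply the second basis by $\tilde\xi$, and stack both into a vector $\varphi$. Its dimension and $|\varphi(x)|^2$ are at most $CK$.

Let $\alpha$ contain the coefficients of the projections of $\mu-\tilde\mu$ and $\beta-\tilde\beta$. Then

$$\|m-\tilde m-\varphi^{\mathsf T}\alpha\|_\infty\le CK^{-2}\le Cn^{-1/2},\qquad |\alpha|^2\le Cn^{-4/15}.$$

Thus $Z-\tilde m(X)=\varphi(X)^{\mathsf T}\alpha+r(X)+\zeta$, where $\|r\|\le Cn^{-1/2}$, $\|r\|_\infty\le C$, $\mathbb E(\zeta\mid X)=0$ and $\mathbb E(\zeta^4\mid X)\le C$.

Write $\mathbb P_n$ for the average over the second subsample. With $\lambda=n^{-11/15}$, put

$$
\hat\Sigma=\mathbb P_n\varphi\varphi^{\mathsf T}+\lambda I,\qquad \hat\alpha=\hat\Sigma^{-1}\mathbb P_n\varphi(Z-\tilde m),\qquad \hat m=\tilde m+\varphi^{\mathsf T}\hat\alpha .
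$$

Let $\Sigma=\mathbb E\hat\Sigma$ and $\mathcal E=\{\hat\Sigma\succeq\Sigma/2\}$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite matrices of dimension $N$ have norm at most $B$, and their sum has mean $I$, then the least eigenvalue of the sum is below $1/2$ with probability at most $Ne^{-1/(8B)}$. For $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ we may take $B=CK/(n\lambda)\le Cn^{-1/60}$. Hence $P(\mathcal E^c)\le C/n$.

Fix $\psi$, and put $v=\int\psi\varphi$ and $\omega=\hat\Sigma^{-1}v$. By the Cauchy–Schwarz inequality and B1, $v^{\mathsf T}\Sigma^{-1}v\le L\|\psi\|^2$. On $\mathcal E$, therefore,

$$\mathbb P_n(\omega^{\mathsf T}\varphi)^2+\lambda|\omega|^2=v^{\mathsf T}\hat\Sigma^{-1}v\le2L\|\psi\|^2.$$

Up to an error of at most $C\|\psi\|n^{-1/2}$, the quantity $\langle\psi,\hat m-m\rangle$ equals

$$\mathbb P_n(\omega^{\mathsf T}\varphi\,\zeta)+\mathbb P_n(\omega^{\mathsf T}\varphi\,r)-\lambda\omega^{\mathsf T}\alpha.$$

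Given a design in $\mathcal E$, the first term is a weighted sum of independent centred variables with bounded fourth moments. Its squared weights sum to at most $C\|\psi\|^2/n$, so its fourth moment is at most $C\|\psi\|^4/n^2$.

The square of the second term is at most $C\|\psi\|^2\mathbb P_nr^2$, and $\mathbb E(\mathbb P_nr^2)^2\le C/n^2$. The square of the third is at most $C\|\psi\|^2\lambda|\alpha|^2\le C\|\psi\|^2/n$. $\square$

**Proof of Lemma 6.** For $v,v'\in\mathcal B$ put $\Delta=v-v'$ and

$$
\psi=\frac{\Delta^3}{v^2+vv'+v'^2},\qquad U(v,v')=\psi(X)\Big\{V-\frac{v^3(X)+v'^3(X)}2\Big\},
$$

with $0/0=0$. The denominator is at least $\max(\Delta^2/4,v^2/2)$. Hence

$$\psi\,(v^3-v'^3)=\Delta^4,\qquad |\psi|\le4|\Delta|,\qquad |\psi|v^2\le2|\Delta|^3.$$

Take $v=v_*$, and write $t=\|\Delta\|_4$ and $r=\|\beta-v_*\|_4$. We have $|\beta^3-v^3|\le C(v^2|\beta-v|+|\beta-v|^3)$. Hölder's inequality and Lemma 4 give

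$$
\mathbb EU\ge\frac{t^4}{2L}-C\big(t^3r+tr^3+tn^{-1/2}\big),\qquad \operatorname{Var}U\le Ct^2 .
$$

For $t\ge C(r+n^{-1/6})$ the mean is at least $t^4/(4L)$. Thus (8) holds with $p=6$, and (9) is the assertion. $\square$
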